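# On the divergence of discrete adjoints with smooth end data for nonconvex conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract:** For scalar conservation laws with strongly convex flux, the discrete adjoints of the Engquist-Osher and modified Lax-Friedrichs schemes are known to converge once their end data are corrected at shocks. We show that without convexity the end data are not the only source of inconsistency. We study two nondegenerate moving shocks between constant states whose collision emits a rarefaction wave, which requires a flux with at least two inflection points. The end data are smooth and vary only inside the rarefaction. Under strict CFL conditions, the discrete gradient is asymptotically a continuous, doubly periodic function of the position of the collision in the space-time grid, and the mean of this function is the exact gradient. For nonconstant monotone end data and either scheme, the function is nonconstant for an open and dense set of such fluxes. The discrete gradient then has no limit for almost every collision point, and this persists when the control is slightly mollified. For the Engquist-Osher scheme and every such collision with a transonic rarefaction, suitable end data make the discrete gradient exceed the exact one by any prescribed factor on arbitrarily fine grids, again for almost every collision point.

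**Keywords:** conservation laws, nonconvex flux, discrete adjoint, shock interaction, monotone schemes

## 1. Introduction

This paper concerns gradients in control problems governed by the entropy solution $y=y(u)$ of

$$y_t+f(y)_x=0\quad\text{in }(0,\bar t)\times\mathbb R,\qquad y(0,\cdot)=u. \tag{1}$$

The objective is affine in the state,

$$J(y)=\int_{\mathbb R}p^{\bar t}(x)\,\big(y(\bar t,x)-y_d\big)\,dx, \tag{2}$$

with a smooth weight $p^{\bar t}$ and a constant $y_d$. Formally, the gradient of $u\mapsto J(y(u))$ is $p(0,\cdot)$, where

$$p_t+f'(y)p_x=0,\qquad p(\bar t,\cdot)=p^{\bar t}. \tag{3}$$

In computations one uses the discrete adjoint $p_h$, obtained by transposing the linearization of a difference scheme with mesh size $h$.

For strongly convex $f$, the relevant solution of (3) is the reversible solution of Bouchut and James (1998), see Ulbrich (2003). Discrete adjoints of standard monotone schemes converge to it for Lipschitz end data, see Gosse and James (2000) and Hajian, Hintermüller and Ulbrich (2019). A nonlinear objective leads to discontinuous end data, and the discrete adjoint may then take a wrong value in a whole shock funnel (Giles, 2003). Giles and Ulbrich (2010a,b) remove this error by increasing the numerical viscosity. Schäfer Aguilar, Schmitt, Ulbrich and Moos (2019) show that it suffices to modify the end data near the shocks, and Schäfer Aguilar and Ulbrich (2021) treat boundary controls. In this theory the scheme needs help only at the final time. Earlier shock interactions are harmless.

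We ask whether this remains true without convexity. The answer is negative, already for (2), where the end data need no correction. For a nonconvex flux, two colliding shocks can emit a centered rarefaction wave. All perturbations absorbed by the shocks then pass through a few grid cells, in which the scheme decides how to distribute them over the rarefaction.

We analyze such a collision between constant states, under the nondegeneracy and CFL conditions of Assumptions 1 and 2, for end data that vary only inside the rarefaction. The results are as follows.

- The discrete gradient is asymptotically a continuous function of the position of the collision within its space-time cell. Its mean over the cell is the exact gradient (Theorem 1).
- For nonconstant monotone end data, this function is nonconstant for an open and dense set of fluxes, for both the Engquist-Osher and the modified Lax-Friedrichs scheme (Theorem 2). For almost every collision point, $p_h(0,\cdot)$ then has no weak limit. No uniformly small change of the end data prevents this, and the divergence persists for smooth controls (Proposition 3).
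- For the Engquist-Osher scheme and a transonic rarefaction, no genericity of the flux is needed, and suitable end data make the relative error arbitrarily large (Theorem 3).

To our knowledge, divergence of these adjoint schemes for smooth end data has not been shown before. Our fluxes have at least two inflection points, and we make no claim about fluxes with only one.

The proofs use a solution of the scheme that exists for all positive and negative times. Serre (1998) used such solutions to describe interactions of viscous shocks. We also use random walks as discrete characteristics, as Soga (2015) does for convex fluxes. That a perturbation at the center of a rarefaction follows a random characteristic is familiar from the work of Ferrari and Kipnis (1995) on the exclusion process.

Section 2 describes the collision and computes the exact gradient. Section 3 determines the asymptotics of the discrete adjoint. Section 4 proves the two divergence theorems, and Section 5 gives an example with a quartic flux.

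## 2. Continuous problem

Fix states $u_1<u_3<u_2$, a compact interval $I$ with nonempty interior, and $3\le k_0\le\infty$. Set

$$s_1=\frac{f(u_2)-f(u_1)}{u_2-u_1},\qquad s_2=\frac{f(u_3)-f(u_2)}{u_3-u_2}.$$

**Assumption 1** *The flux $f\in C^{k_0}(\mathbb R)$ has the following properties.*

*(i) $f'(u_1)>s_1>f'(u_2)>s_2>f'(u_3)$. The graph of $f$ lies strictly above its chord on $(u_1,u_2)$ and strictly below its chord on $(u_3,u_2)$.*

*(ii) For each $v\in I$, the function $f(y)-vy$ has a unique minimizer $\mathcal R(v)$ on $[u_1,u_3]$. It lies in $(u_1,u_3)$, and $f''(\mathcal R(v))>0$.*

*(iii) The numbers $s_1$, $s_2$ and $f'(u_2)$ are nonzero.*

These conditions are open in $C^2$. Property (ii) extends to a neighborhood of $I$, on which $\mathcal R$ is $C^2$, $\mathcal R'>0$ and $f'(\mathcal R(v))=v$. Comparing the minimum in (ii) with the value at $u_1$ gives $v>s_1$. Hence $f'$ increases near $\mathcal R(v)$, decreases somewhere in $(\mathcal R(v),u_3)$, and increases again somewhere in $(u_3,u_2)$.

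Given a collision point $(t_*,x_*)$ with $0<t_*<\bar t$, we consider the control

$$u(x)=\begin{cases}u_1,&x<x_*-s_1t_*,\\ u_2,&x_*-s_1t_*<x<x_*-s_2t_*,\\ u_3,&x>x_*-s_2t_*.\end{cases} \tag{4}$$

The two jumps travel as admissible shocks and meet at $(t_*,x_*)$. Afterwards, $y$ is the Riemann solution from $u_1$ to $u_3$, which contains the rarefaction $\mathcal R$. With $\ell_i(\tau,\xi)=u_i\xi-f(u_i)\tau$, we have $y(t,x)=U_\xi(t-t_*,x-x_*)$ for the positively homogeneous potential

$$U(\tau,\xi)=\begin{cases}\max\{\ell_1,\min\{\ell_2,\ell_3\}\},&\tau\le0,\\ \max_{w\in[u_1,u_3]}\big(w\xi-f(w)\tau\big),&\tau\ge0.\end{cases} \tag{5}$$

In (2) we take $y_d=u_3$ and

$$p^{\bar t}(x)=\varphi\Big(\frac{x-x_*}{\bar t-t_*}\Big),\qquad \varphi\in C^\infty(\mathbb R),\quad \operatorname{supp}\varphi'\subset\operatorname{int}I,\quad\varphi(-\infty)=0. \tag{6}$$

The three points $(u_i,f(u_i))$ are not collinear. Let $\beta_i(v)$ be the barycentric coordinates of $(\mathcal R(v),f(\mathcal R(v)))$ with respect to them. This point and $(u_2,f(u_2))$ both lie strictly below the line through the other two vertices, so $\beta_2>0$ on $I$. Put

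$$\bar\Pi_i=\int_I\varphi'(v)\beta_i(v)\,dv,\qquad z_i=x_*-f'(u_i)t_*. \tag{7}$$

The intervals $(z_1,z_2)$ and $(z_2,z_3)$ are the bases of the two shock funnels.

**Proposition 1** *Let Assumption 1, (4) and (6) hold. Then, for all $\delta u\in C_c^\infty(\mathbb R)$,*

$$\frac{d}{d\varepsilon}J(y(u+\varepsilon\,\delta u))\Big|_{\varepsilon=0}=\int_{\mathbb R}\bar p\,\delta u\,dx,\qquad \bar p=\sum_{i=1}^3\bar\Pi_i\mathbf 1_{(z_i,\infty)}.$$

**Proof** It suffices to consider $\varepsilon\searrow0$. Move the origin to the collision point. Let $V(x)=\int_{-\infty}^x\delta u$, and let $U^\varepsilon$ be the potential of the perturbed solution, with $U^\varepsilon=U+\varepsilon V$ at time $-t_*$. Such potentials are viscosity solutions of $U_t+f(U_x)=0$ (Karlsen and Risebro, 2002), so they obey the comparison principle with finite speed of propagation. After an integration by parts, the claim reads

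$$\int\varphi'(v)(U^\varepsilon-U)(t,vt)\,dv=\varepsilon\sum_i\bar\Pi_iV(z_i)+o(\varepsilon)\quad\text{at }t=\bar t-t_*. \tag{8}$$

Choose $X\in\mathbb R^2$ and $b\in\mathbb R$ with $\ell_i(X)+b=V(z_i)$ for $i=1,2,3$. In the rarefaction we have $\nabla U=\sum\beta_i\nabla\ell_i$, so (8) holds with $\tilde U^\varepsilon=U(\cdot+\varepsilon X)+\varepsilon b$ in place of $U^\varepsilon$. It remains to estimate $W=U^\varepsilon-\tilde U^\varepsilon$.

Fix a small $\eta>0$. For small $\varepsilon$, the solution with initial data $\ell_i+\varepsilon V$ is classical and equals

$$\ell_i^\varepsilon=\ell_i+\varepsilon V(z_i+x-f'(u_i)t)+O(\varepsilon^2).$$

Since Assumption 1(i) is stable under perturbation of the states, $U^\varepsilon=\max\{\ell_1^\varepsilon,\min\{\ell_2^\varepsilon,\ell_3^\varepsilon\}\}$ up to time $-\eta$. The same formula with $\ell_i+\varepsilon V(z_i)$ gives $\tilde U^\varepsilon$. Thus $|W(-\eta,x)|\le C\varepsilon(\eta+|x|+\varepsilon)$, and comparison yields $|W(\eta,v\eta)|\le C\varepsilon(\eta+\varepsilon)$ for $v\in I$.

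For almost all $t\ge\eta$ we have

$$\frac d{dt}\int\varphi'(v)W(t,vt)\,dv=\int\varphi'(v)(v-a)W_x(t,vt)\,dv,$$

where $a$ is the mean of $f'$ between $U_x^\varepsilon$ and $\tilde U_x^\varepsilon$. By $L^1$-contraction, $\|W_x(t,\cdot)\|_1\le C\varepsilon$. Moreover, $U^\varepsilon_x$ lies between the explicit solutions with data $u\pm\varepsilon\|\delta u\|_\infty$, so $a\to v$ uniformly for $t\ge\eta$ and $v\in I$. The right hand side is therefore $o(\varepsilon)$. Letting $\varepsilon\to0$ and then $\eta\to0$ proves (8). □

## 3. Discrete approximation

### 3.1. Finite difference schemes for state and adjoint equation

Fix $\lambda>0$ and set $t_n=n\lambda h$, $x_j=jh$, $N=\lfloor\bar t/(\lambda h)\rfloor$. We write $\Delta^\pm$ for forward and backward differences in $j$. For a splitting $f=f^++f^-$ with $a^\pm=(f^\pm)'$, the state is computed from the cell averages $y_j^0$ of $u$ by

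$$y_j^{n+1}=H(y_{j-1}^n,y_j^n,y_{j+1}^n)=y_j^n-\lambda\Delta^-f^+(y_j^n)-\lambda\Delta^+f^-(y_j^n). \tag{9}$$

**Assumption 2** *With $M_{f'}=\max_{[u_1,u_2]}|f'|$, the scheme (9) is one of the following.*

- *The Engquist-Osher scheme (EO): $a^+=\max(f',0)$, $a^-=\min(f',0)$, with $\lambda M_{f'}<1/2$.*
- *The modified Lax-Friedrichs scheme (LF): $a^\pm=\frac12(f'\pm\gamma/\lambda)$ for a fixed $\gamma\in(0,1)$, with $\lambda M_{f'}<\min(\gamma,1-\gamma)$.*

These are the strict forms of the CFL conditions in Schäfer Aguilar et al. (2019). In both cases $a^\pm$ are Lipschitz continuous, and there is $c_0>0$ with

$$a^+(w)\ge0\ge a^-(w'),\qquad1-\lambda a^+(w)+\lambda a^-(w')\ge c_0\qquad\forall\,w,w'\in[u_1,u_2]. \tag{10}$$

In particular, $H$ is monotone and preserves the range $[u_1,u_2]$. The discrete adjoint scheme is

$$p_j^n=p_j^{n+1}+\lambda a^+(y_j^n)\Delta^+p_j^{n+1}+\lambda a^-(y_j^n)\Delta^-p_j^{n+1}, \tag{11}$$

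and its right hand side is a convex combination. We denote the piecewise constant grid function by $p_h$ and allow any end data with

$$\sup_j|p_j^N-p^{\bar t}(x_j)|\to0\quad\text{as }h\to0. \tag{12}$$

This covers the exact gradient of the discretized objective. It also covers the modified end data (61) of Schäfer Aguilar et al. (2019) with any radius $r(h)\to0$, since for an affine objective that modification has size $O(r(h)+h)$.

### 3.2. A global discrete solution for the collision

We use the grid units $\tau=(t-t_*)/h$, $\xi=(x-x_*)/h$ and set

$$\Lambda=\lambda\mathbb Z\times\mathbb Z,\qquad\mathbb T=\mathbb R^2/\Lambda,\qquad T=t_*/h,\qquad\theta_h=\big(-t_*/h,\ \tfrac12-x_*/h\big).$$

The cell interfaces $(t_n,x_{j+1/2})$ form the lattice $\theta_h+\Lambda$. A *row* of a lattice is the set of its points with a given $\tau$. For $\tau\le0$, let $d(\tau,\xi)=\min_i|\xi-s_i\tau|$, and let $\Sigma_1,\Sigma_2,\Sigma_3$ be the open sectors in which $U_\xi$ equals $u_1,u_2,u_3$. Positive constants $c,C,\kappa$ may change from line to line. In Lemmas 1–3 they are locally uniform with respect to $f$ in $C^3$.

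Let $D\Psi(\xi)=\Psi(\xi+\frac12)-\Psi(\xi-\frac12)$. For functions with $u_1\le D\Psi\le u_2$, define

$$S\Psi(\xi)=\Psi(\xi)-\lambda f^+\big(D\Psi(\xi-\tfrac12)\big)-\lambda f^-\big(D\Psi(\xi+\tfrac12)\big).$$

Then $DS\Psi$ is obtained from $D\Psi$ by one step of (9). By (10), $S$ preserves order and is nonexpansive in the supremum norm. We call $\Psi(\tau,\xi)$ a solution if $\Psi(\tau+\lambda,\cdot)=S\Psi(\tau,\cdot)$, and a supersolution or subsolution if this holds with $\ge$ or $\le$. Each $\ell_i$ is a solution. On all of $\mathbb R^2$, put

$$\Phi_m(\tau,\cdot)=S^mU(\tau-m\lambda,\cdot),\qquad Y_m=D\Phi_m.$$

The discrete state for (4) is $y_j^n=Y_n(n\lambda-T,\ j-x_*/h)$.

**Lemma 1** *Under Assumptions 1 and 2, the following hold uniformly in $m$.*

*(a) $|\Phi_m-U|\le Ce^{-\kappa d}$ for $\tau\le0$.*

*(b) $Y_m(\tau-r,\xi-sr)\ge Y_m(\tau,\xi)$ for $r\ge0$ and $s\in[s_2,s_1]$.*

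*(c) For $\tau\ge1$ we have $Y_m\le u_3+C/\tau$, and*

$$|Y_m(\tau,\xi)-\mathcal R(\xi/\tau)|\le C\tau^{-1/4}\quad\text{if }\xi/\tau\in I. \tag{13}$$

**Proof** (a) For $0<\kappa\le1$, set

$$G^+=\kappa^{-1}\log(e^{\kappa\ell_1}+e^{\kappa\ell_2}),\qquad G^-=-\kappa^{-1}\log(e^{-\kappa\ell_2}+e^{-\kappa\ell_3}).$$

We have $\nabla G^+=\alpha_1\nabla\ell_1+\alpha_2\nabla\ell_2$ with weights $\alpha_i=e^{\kappa(\ell_i-G^+)}$. Assumption 1(i) gives $G^+_\tau+f(G^+_\xi)\ge c_1\alpha_1\alpha_2$ with $c_1>0$ independent of $\kappa$. Also $|\nabla^2G^+|\le C\kappa\alpha_1\alpha_2$, and the weights vary by a bounded factor over a stencil. Taylor expansion yields

$$G^+(\tau+\lambda,\cdot)-SG^+(\tau,\cdot)\ge\lambda(c_1-C\kappa)\alpha_1\alpha_2.$$

For small $\kappa$, therefore, $G^+$ is a supersolution. In the same way, $G^-$ is a subsolution.

As lower barrier we take the subsolution $\max\{\ell_1,G^-\}$. As upper barrier we take $G^+$ to the left of the line $\xi=\frac12(s_1+s_2)\tau$ and $\min\{G^+,\ell_3\}$ to its right. For $\tau\le-L$ with $L$ large, the two expressions agree within distance $2$ of that line, so we obtain a supersolution. The barriers enclose $U$ and differ from it by at most $Ce^{-cd}$. This proves (a) for $\tau\le-L$. The remaining bounded number of steps only changes $C$, because $SU(\tau-\lambda,\cdot)-U(\tau,\cdot)$ is bounded and vanishes where $d\ge C$.

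(b) The inequality $U_\xi(\tau-r,\xi-sr)\ge U_\xi(\tau,\xi)$ holds for $\tau<0$ by inspection, and then for all $\tau$ by comparison of entropy solutions. Cell averaging and the monotone scheme preserve it.

(c) For a monotone scheme started from cell averages, Kuznetsov (1976) gives

$$\|y_h(t_n,\cdot)-y(t_n,\cdot)\|_1\le C|u|_{TV}\big(h+\sqrt{ht_n}\big).$$

Integrating in space with $h=1$, we obtain $|\Phi_k-U|\le C(1+\sqrt k)$. For $\tau\ge0$, take $k=\min(m,\lceil\tau/\lambda\rceil)$. Part (a) and the nonexpansiveness of $S$ give $|\Phi_m-\Phi_k|\le C$ at time $\tau$. Hence $|\Phi_m-U|\le C(1+\sqrt\tau)$.

Now average (b) over $s$. For $0<r\le\tau$ this gives

$$Y_m(\tau,\xi)\le\frac{U(\tau-r,\xi-s_2r)-U(\tau-r,\xi-s_1r)+C(1+\sqrt{\tau-r})}{(s_1-s_2)r}.$$

The choice $r=\tau$ proves the first assertion. If $\xi/\tau\in I$ and $r=\tau^{3/4}$, the right hand side is $\mathcal R(\xi/\tau)+O(\tau^{-1/4})$. Averaging at time $\tau+r$ gives the matching lower bound. □

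Differences of solutions are transported by random walks. Given $\Psi$ and $\tilde\Psi$, let $A^\pm(\tau,\xi)$ be the mean of $a^\pm$ between the values of $D\Psi$ and $D\tilde\Psi$ at $(\tau-\lambda,\xi\mp\frac12)$. The *walk of the pair* $(\Psi,\tilde\Psi)$ runs backward in time. It moves from $(\tau,\xi)$ to

$$(\tau-\lambda,\xi-1),\qquad(\tau-\lambda,\xi),\qquad(\tau-\lambda,\xi+1)$$

with probabilities $\lambda A^+$, $1-\lambda A^++\lambda A^-$ and $-\lambda A^-$. Let $Z_\sigma$ be its position at time $\sigma$. If $\Psi$ and $\tilde\Psi$ are solutions, subtracting their equations gives

$$(\Psi-\tilde\Psi)(\tau,\xi)=\mathbb E_{\tau,\xi}\,(\Psi-\tilde\Psi)(\sigma,Z_\sigma). \tag{14}$$

We call a walk *regular* if $|A^++A^--f'(u_i)|\le Ce^{-\kappa d}$ in $\Sigma_i\cap\{\tau\le-1\}$ for each $i$. This holds whenever both functions satisfy the bound of Lemma 1(a).

**Lemma 2** *A regular walk started at any point $(\tau,\xi)$ satisfies, with $\tau^-=\min(\tau,0)$,*

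$$\mathbb E\,e^{-\kappa d(\sigma,Z_\sigma)}\le Ce^{-c(\tau^--\sigma)}\qquad\text{for }\sigma\le\tau^-.$$

**Proof** We construct a Lyapunov function. The quantity $\zeta_i=Z_\sigma-s_i\sigma$ has increments of size at most $2$ and of mean $\lambda(s_i-A^+-A^-)$. By regularity and Assumption 1(i), there is $R$ such that, wherever $d\ge R$, this mean has the sign of $\zeta_i$ and modulus at least $c$. Define

$$w_i(\zeta)=\min\Big\{e^{-\rho(|\zeta|-R)},\ 1-\tfrac12e^{M\min(\zeta\operatorname{sgn}s_i-R',\,0)}\Big\},\qquad R'=R+2+\rho^{-1}\log2.$$

Here $0<\rho\le\kappa$ is small, and $M$ satisfies $c_0e^{M\lambda|s_i|}\ge2$ for $i=1,2$. Such an $M$ exists because $s_i\ne0$.

We claim that one step reduces $w_i(\zeta_i)$ in expectation by a fixed factor whenever $|\zeta_{3-i}|\ge R$. It suffices to estimate the expression that attains the minimum before the step.

- If it is the first, then $|\zeta_i|>R$, and its expectation is multiplied by at most $1-c\rho+4\rho^2<1$.
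- If it is the second, then $|\zeta_i|\le R'-2$. With probability at least $c_0$ the position $Z$ does not change, and $\zeta_i\operatorname{sgn}s_i$ grows by $\lambda|s_i|$. The exponential thus at least doubles in expectation, and $w_i\le1$ decreases by at least $\frac12e^{-2MR'}$.

If instead $|\zeta_{3-i}|<R$ and $\sigma\le-L$, then $|\zeta_i|\ge(s_1-s_2)L-R$. For large $L$, the value of $w_i$ is then arbitrarily small before and after the step, whereas $w_{3-i}\ge\frac12$ contracts.

Hence $w=w_1+w_2$ contracts in expectation by a fixed factor in every step with $\sigma\le-L$. Since $\frac12e^{-\kappa d}\le w\le2$, the lemma follows. □

The walk can change its sector only where $d\le2$. Summing the estimate of Lemma 2, we see that the probability of visiting $\{d\le2\}$ at some time $\le\sigma$ is at most $Ce^{-c(\tau^--\sigma)}$. With the continuous functions $\chi_i=\min(1,d)\mathbf 1_{\Sigma_i}$, this gives

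$$\big|\mathbb P\big((\sigma',Z_{\sigma'})\in\Sigma_i\big)-\mathbb E\chi_i(\sigma,Z_\sigma)\big|\le Ce^{-c(\tau^--\sigma)},\qquad\sigma'\le\sigma\le\tau^-. \tag{15}$$

**Proposition 2** *Under Assumptions 1 and 2, $\Phi_m$ converges locally uniformly to a solution $\Phi\in C^1(\mathbb R^2)$, and $\Phi$, $Y=D\Phi$ satisfy the estimates of Lemma 1. Let $\pi_i(X)$ be the probability that the walk of $(\Phi,\Phi)$ started at $X\in\mathbb R^2$ eventually stays in $\Sigma_i$. Then $\sum_i\pi_i=1$ and*

$$\nabla\Phi=\sum_{i=1}^3\pi_i\nabla\ell_i. \tag{16}$$

*The functions $\Phi$ and $\pi_i$ are jointly continuous in $X$ and $f$.*

**Proof** Let $X=(\tau,\xi)$, $m'>m$ and $\sigma'=\tau-m\lambda\le-1$. By (14) and Lemmas 1 and 2,

$$|\Phi_{m'}-\Phi_m|(X)\le\mathbb E\,|\Phi_{m'-m}-U|(\sigma',Z_{\sigma'})\le Ce^{-c(\tau^--\sigma')}.$$

This proves convergence, and the limit inherits the equation, the estimates and the joint continuity. By (15), $\pi_i$ is the locally uniform limit of the jointly continuous functions $\mathbb E_X\chi_i(\tau-k\lambda,Z_{\tau-k\lambda})$, and $\sum\pi_i=1$.

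For a small vector $X'$, the difference $U(\cdot+X')-U$ is $O(|X'|)$ and equals $\ell_i(X')$ in $\Sigma_i\cap\{d\ge1,\ \tau\le-1\}$. We apply (14) and (15) to $\Phi_m(\cdot+X')$ and $\Phi_m$, and let $m\to\infty$. The result is

$$\Phi(X+X')-\Phi(X)=\sum_i\ell_i(X')\,\mathbb E\chi_i(\sigma,Z_\sigma)+O\big(|X'|e^{-c(\tau^--\sigma)}\big)$$

for the walk of $(\Phi(\cdot+X'),\Phi)$. For fixed $\sigma$, the expectation involves finitely many transition probabilities, which converge as $X'\to0$. Letting then $\sigma\to-\infty$ proves (16). □

### 3.3. Asymptotics of the adjoint scheme

In grid units, (11) with coefficient $Y$ reads

$$p(\tau,\cdot)=\big(1+\lambda a^+(Y(\tau,\cdot))\Delta^++\lambda a^-(Y(\tau,\cdot))\Delta^-\big)\,p(\tau+\lambda,\cdot). \tag{17}$$

**Lemma 3** *Let $p$ solve (17) for $\tau\le\bar\tau$, with any coefficient that takes values in $[u_1,u_2]$ and satisfies (13). Then*

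$$\|p(\tau,\cdot)-\varphi(\cdot/\tau)\|_\infty\le\|p(\bar\tau,\cdot)-\varphi(\cdot/\bar\tau)\|_\infty+C\tau^{-1/4},\qquad1\le\tau\le\bar\tau.$$

**Proof** The residual of $\varphi(\xi/\tau)$ in (17) is

$$\lambda\tau^{-1}\varphi'(\xi/\tau)\big(f'(Y)-\xi/\tau\big)+O(\tau^{-2}),$$

which is $O(\tau^{-5/4})$ by (13). Since (17) takes convex combinations, it suffices to sum the residuals. □

Consequently, the solutions of (17) with end data $\varphi(\cdot/\bar\tau)$ at $\bar\tau=\tau+k\lambda$ converge uniformly at time $\tau$ as $k\to\infty$. Their limit $P$ solves (17) on $\mathbb R^2$, is jointly continuous in $(\tau,\xi,f)$, and satisfies $P(\tau,\pm\infty)=\varphi(\pm\infty)$.

Call $\varphi$ *normalized* if it is nondecreasing with $\varphi(\infty)=1$. Every $\varphi$ in (6) is a linear combination of two normalized ones. Taking differences in (17) shows that $Dp$ evolves like the law of the walk of $(\Phi,\Phi)$. For normalized $\varphi$, the function $q=DP$ is therefore a probability vector on each row of each lattice $\theta+\Lambda$. We shall repeatedly use that probability vectors converging pointwise to a probability vector converge in $\ell^1$.

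For any $\varphi$ in (6), define

$$\Pi_i(\theta)=\sum_{X\text{ in a row of }\theta+\Lambda}q(X)\,\pi_i(X). \tag{18}$$

By the Markov property, the choice of the row is irrelevant. Thus $\Pi=(\Pi_1,\Pi_2,\Pi_3)$ is a function on $\mathbb T$, jointly continuous in $\theta$ and $f$. It does not depend on $t_*$, $x_*$ or $\bar t$.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let the control and the objective be given by (4) and (6). Then the solution of (11), (12) satisfies*

$$\Big\|p_h(0,\cdot)-\sum_{i=1}^3\Pi_i(\theta_h)\mathbf 1_{(z_i,\infty)}\Big\|_{L^1(-R,R)}\to0\quad\text{as }h\to0,\text{ for all }R>0. \tag{19}$$

*The mean of $\Pi_i$ over $\mathbb T$ is the coefficient $\bar\Pi_i$ of the exact gradient.*

**Proof** By linearity and the maximum principle, we may assume that $\varphi$ is normalized and $p_j^N=p^{\bar t}(x_j)$. By compactness of $\mathbb T$, it suffices to consider sequences $h\to0$ along which representatives of $\theta_h$ converge to some $\theta$.

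At any fixed lattice offset from the representative, the discrete state converges to the corresponding value of $Y$. On a fixed row with large $\tau$, Lemma 3 shows that both $p_h$ and $P$ are within $C\tau^{-1/4}+o(1)$ of $\varphi(\xi/\tau)$. We apply finitely many steps of (17), let $h\to0$, and then let $\tau\to\infty$. This gives $p_h\to P$ at each fixed offset. Hence $Dp_h\to q$ in $\ell^1$ on each fixed row.

Now $Dp_h$ is the law of a regular walk, namely that of the discrete potential paired with itself. It runs down to time $-T$, and $p_h(0,\cdot)$ is the distribution function of $x_*+hZ_{-T}$. Let $\iota$ be the index of the sector in which the walk ends, with boundary points assigned arbitrarily. By (15), with $h\to0$ first and $\sigma\to-\infty$ afterwards,

$$\mathbb P(\iota=i)\to\Pi_i(\theta).$$

On a fixed row near $\tau=0$, the position of the walk is tight. Its subsequent displacement is $-\lambda\sum(A^++A^-)$ plus a martingale of size $O(\sqrt T)$ in $L^2$. Regularity, Lemma 2 and the bound on sector changes give

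$$\mathbb E\sum|A^++A^--f'(u_\iota)|\le C.$$

Thus $x_*+hZ_{-T}-z_\iota\to0$ in probability, and (19) follows.

To compute the mean, put

$$E_n(\theta)=\sum_j\varphi_{n,j}\,\Phi\big(\theta+(n\lambda,j)\big),\qquad\varphi_{n,j}=\varphi\Big(\frac{j+1/2}{n\lambda}\Big)-\varphi\Big(\frac{j-1/2}{n\lambda}\Big).$$

Start the walk of $(\Phi,\Phi)$ at $\theta+(n\lambda,j)$ with probability $\varphi_{n,j}$. By Lemma 3, its law on any fixed row tends to $q$ in $\ell^1$ as $n\to\infty$. Hence (16) gives the bounded pointwise convergence

$$\nabla E_n(\theta)\to\sum_i\Pi_i(\theta)\nabla\ell_i. \tag{20}$$

Over a translate of the cell $[0,\lambda]\times[0,1]$, the mean of $\Phi_\xi$ is an average of values of $Y$. By the scheme, the mean of $-\Phi_\tau$ is an average of numerical fluxes of $Y$. Averaging (20) over the cell and using (13), we find that the means $\langle\Pi_i\rangle$ satisfy

$$\sum_i\langle\Pi_i\rangle\,\big(1,u_i,f(u_i)\big)=\int\varphi'(v)\big(1,\mathcal R(v),f(\mathcal R(v))\big)\,dv.$$

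This says that $\langle\Pi_i\rangle=\bar\Pi_i$. □

**Corollary 1** *In the situation of Theorem 1, suppose that $\Pi$ is not constant.*

*(i) If $\lambda x_*/t_*$ is irrational, the accumulation points of $p_h(0,\cdot)$ in $L^1_{loc}$ are exactly the functions $\sum_i\Pi_i(\theta)\mathbf 1_{(z_i,\infty)}$, $\theta\in\mathbb T$. In particular, $p_h(0,\cdot)$ has no limit in the sense of distributions.*

*(ii) Let $1/h_k$ be strictly increasing positive integers, for example $h_k=2^{-k}$. For almost every $(t_*,x_*)$, the error $\|p_{h_k}(0,\cdot)-\bar p\|_{L^1(z_1,z_3)}$ exceeds a positive constant on a set of indices of positive lower density. The arithmetic means of $p_{h_k}(0,\cdot)$ nevertheless converge to $\bar p$ in $L^1_{loc}$.*

**Proof** In (i), $\theta_h$ follows a half-line that is dense in $\mathbb T$. For (ii) we use the theorem of Weyl (1916): if $n_k$ are distinct integers, then $n_k\alpha$ is uniformly distributed modulo $\mathbb Z^2$ for almost every $\alpha\in\mathbb R^2$. Both assertions now follow from Theorem 1. □

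The discontinuities of the control are not the cause of this behavior.

**Proposition 3** *In Theorem 1, replace $u$ by its convolution with an even, nonnegative mollifier supported in $[-\eta,\eta]$. If $\eta>0$ is fixed and sufficiently small, then (19) holds with the same $\Pi$ and $z_i$. In particular, Corollary 1(i) remains valid.*

**Proof** Constants may now depend on $t_*$, but not on $\eta$ or $h$. Let $\Psi$ be the discrete potential, which starts from the mollification of $U(-T,\cdot)$ at scale $\eta/h$. Set

$$\ell_{12}=\tfrac12(\ell_1+\ell_2)-c'(\tau+T'),\qquad\ell_{23}=\tfrac12(\ell_2+\ell_3)+c'(\tau+T'),\qquad T'=(1-C'\eta)T.$$

Add $e^{\kappa\ell_{12}}$ under the logarithm in $G^+$, and $e^{-\kappa\ell_{23}}$ in $G^-$. If $\alpha_0$ is the weight of the new term in $G^+$, then

$$G_\tau^++f(G_\xi^+)\ge c_1(\alpha_1\alpha_2+\alpha_0/4)-c'\alpha_0,\qquad|\nabla^2G^+|\le C\kappa(\alpha_1\alpha_2+\alpha_0).$$

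For small $c'$ and $\kappa$, the function $G^+$ is thus still a supersolution, and likewise $G^-$ is a subsolution.

For large $C'$, the initial potential lies between $U$ and $\max\{U,\ell_{12}\}$ near the first jump, and between $\min\{U,\ell_{23}\}$ and $U$ near the second. Elsewhere it equals $U$. For small $\eta$, the barrier argument of Lemma 1(a) therefore gives

$$|\Psi-U|\le Ce^{-\kappa d}\quad(-T'\le\tau\le0),\qquad|\Psi-U|\le Ce^{C\eta T-\kappa d}\quad(-T\le\tau\le-T').$$

Compare $\Psi$ with the solution started from $U$ on the first row after $-T'$. By (14) and Lemma 2, they differ by $O(e^{-cT})$ for $\tau\ge-T/2$. Hence $D\Psi$ satisfies (13) up to the final time and converges to $Y$ on fixed rows.

The proof of Theorem 1 now applies down to that first row, where the walk is at $-f'(u_\iota)T'+o(T)$ in probability. If $\eta$ is small, then with probability tending to one it keeps a distance $d\ge cT$ during the remaining $O(\eta T)$ steps. There $A^++A^-=f'(u_\iota)+o(1)$, and (19) follows as before. □

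## 4. Divergence of the adjoints of standard finite difference schemes

### 4.1. Both schemes with a generic flux

Fix the states, the interval $I$, and one of the two schemes with its parameters. Let $\mathcal F\subset C^{k_0}(\mathbb R)$ be the open set of fluxes satisfying Assumptions 1 and 2.

**Theorem 2** *Let $\varphi$ in (6) be monotone and nonconstant. Then the set of $f\in\mathcal F$ for which $\Pi$ is not constant is open and dense in $\mathcal F$. Every $f\in\mathcal F$ is a limit of such fluxes for which the entropy solution with data (4) and the exact gradient $\bar p$ are the same as for $f$.*

The idea is to perturb $f$ at values that the entropy solution never takes, but that the numerical shock profiles do take.

**Proof** We may assume that $\varphi$ is normalized. Openness follows from the continuity of $\Pi$ in $f$. For density, let $f\in\mathcal F$ with $f'(u_2)<0$. If $f'(u_2)>0$, the argument is the same with left and right exchanged.

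Choose $\mathcal K=(u_2-\delta,u_2)$ with $u_2-\delta>u_3$ and $f'<0$ on $\overline{\mathcal K}$. For $g\in C_c^\infty(\mathcal K)$ and small $|\varepsilon|$, the flux $f+\varepsilon g$ belongs to $\mathcal F$ and has the same $U$, $z_i$ and $\bar\Pi$ as $f$. Its splitting is $f^++\varepsilon\omega g$, $f^-+\varepsilon(1-\omega)g$, with $\omega=0$ for EO and $\omega=\frac12$ for LF. We mark its associated objects by a superscript $\varepsilon$.

Suppose, for a contradiction, that for every such $g$ the function $\Pi^\varepsilon$ is constant for all small $|\varepsilon|$, including $\varepsilon=0$. By Theorem 1, it then equals $\bar\Pi$.

*Step 1: the derivative with respect to the flux.* Put

$$\Gamma^\varepsilon(\tau,\xi)=\omega\,g\big(Y^\varepsilon(\tau-\lambda,\xi-\tfrac12)\big)+(1-\omega)\,g\big(Y^\varepsilon(\tau-\lambda,\xi+\tfrac12)\big).$$

By Lemma 1, $|\Gamma^\varepsilon|\le Ce^{-\kappa d}$ for $\tau\le0$, and $\Gamma^\varepsilon=0$ for large $\tau$. The same is true when $Y^\varepsilon$ is replaced by any $Y^\varepsilon_m$.

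The difference $\Phi_m^{\varepsilon'}-\Phi_m^\varepsilon$ starts from zero. It obeys the one-step form of (14) for a regular walk, with an added source $-\lambda(\varepsilon'-\varepsilon)\Gamma^\varepsilon$ evaluated on the corresponding iterates. By Lemma 2, the resulting series is dominated by a geometric one. We may thus let $m\to\infty$ and $\varepsilon'\to\varepsilon$, and obtain

$$\partial_\varepsilon\Phi^\varepsilon(\tau,\xi)=-\lambda\,\mathbb E_{\tau,\xi}\sum_{\sigma\le\tau}\Gamma^\varepsilon(\sigma,Z_\sigma)$$

for the walk of $(\Phi^\varepsilon,\Phi^\varepsilon)$. This function is bounded and continuous. The argument leading to (20) now gives the bounded convergence

$$\partial_\varepsilon E_n^\varepsilon(\theta)\to-\lambda\sum_{X\in\theta+\Lambda}q^\varepsilon(X)\Gamma^\varepsilon(X). \tag{21}$$

The limit equals the sum of $q^\varepsilon\partial_\varepsilon\Phi^\varepsilon$ over one sufficiently late row, so it is continuous in $\varepsilon$.

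*Step 2: an atomic measure that does not depend on $\theta$.* By (20) and our hypothesis,

$$E_n^\varepsilon(\theta)-E_n^\varepsilon(\theta')\to\sum_i\bar\Pi_i\,\ell_i(\theta-\theta'),$$

and the limit is independent of $\varepsilon$. Hence the integral of the right hand side of (21) over $(0,\varepsilon)$ is independent of $\theta$. Differentiating at $\varepsilon=0$ and varying $g$, we conclude that

$$\nu=\sum_{(\tau,\xi)\in\theta+\Lambda}q(\tau,\xi)\Big(\omega\,\delta_{Y(\tau-\lambda,\xi-1/2)}+(1-\omega)\,\delta_{Y(\tau-\lambda,\xi+1/2)}\Big) \tag{22}$$

defines the same locally finite, nonnegative measure on $\mathcal K$ for every $\theta$.

*Step 3: positivity of $q$ on a wedge.* For large $R$, we have $Y>u_2-\delta$, and thus $a^-(Y)<0$, on a fixed large neighborhood of the convex set $\Omega=\Sigma_2\cap\{d>R\}$. There, staying in place and moving to the right both have positive probability.

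Since $\beta_2>0$, we have $\Pi_2(\theta)=\bar\Pi_2>0$ for all $\theta$. By Lemma 2, every lattice $\theta+\Lambda$ therefore contains a point of $\Omega$ with $q>0$. By continuity of $q$ and compactness of $\mathbb T$, these points can be chosen in one bounded set.

Choose $s_2<v_1<v_2<\min(0,s_1)$ and let

$$\mathcal W=\{(\tau,\xi):\ \tau<-L,\ v_1<\xi/\tau<v_2\}.$$

The CFL condition gives $s_2>-1/\lambda$. For large $L$, each point of $\mathcal W$ is thus joined to the chosen point of its lattice by a segment in $\Omega$ with slope $d\xi/d\tau\in(-1/\lambda,0)$. The walk can follow this segment within distance $1$, using only the two moves above. Hence $q>0$ on $\mathcal W$.

*Step 4: conclusion.* By (22), each value of the continuous function $Y(\tau-\lambda,\xi+\frac12)$ on $\mathcal W$ is either $u_2$ or an atom of $\nu$. There are only countably many atoms and $\mathcal W$ is connected, so this function is constant. By Lemma 1(a), the constant is $u_2$.

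On the other hand, $a^-(u_2)<0$ implies

$$H(w_1,w_2,w_3)\le H(u_2,u_2,w_3)<u_2\qquad\text{if }w_3<u_2.$$

Therefore $Y(\tau,\xi)=u_2$ forces $Y(\tau-k\lambda,\xi+k)=u_2$ for all $k\ge0$. These points eventually lie in $\Sigma_3$ with $d\to\infty$, where $Y\to u_3$. This is a contradiction. □

**Remark 1** Theorem 2 gives no lower bound for the oscillation of $\Pi$, which may be small. Its point is that the resulting error does not disappear under grid refinement.

### 4.2. The Engquist-Osher scheme with a transonic rarefaction

For EO, the probability that a perturbation leaves a cell is $\lambda|f'(y_j^n)|$. A cell left by the collision in an almost sonic state therefore retains its perturbation for a long time. This leads to unbounded relative errors.

**Theorem 3** *Let Assumption 1 hold with $0\in\operatorname{int}I$, and use EO as in Assumption 2. For every $M>1$ there is a nonnegative $\varphi\in C_c^\infty(\operatorname{int}I)$ with the following property. For the control (4) with $\lambda x_*/t_*$ irrational, and all end data satisfying (6) and (12),*

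$$\limsup_{h\to0}\|p_h(0,\cdot)\|_{L^1(z_1,z_3)}\ge M\,\|\bar p\|_{L^1(\mathbb R)}>0.$$

*In particular, $\Pi$ is not constant.*

Here the objective observes the state only in the interior of the rarefaction, away from all shocks.

**Proof** After shifting $y$ and adding constants to $f^\pm$, we may assume $\mathcal R(0)=0$ and $f^\pm(0)=0$. On $\mathcal R(I)$ we then have $f^+(y)=f(\max(y,0))$ and $f^-(y)=f(\min(y,0))$.

Fix $0\le\varphi_1\in C_c^\infty(-2,2)$ with $\varphi_1=1$ on $[-1,1]$. In this proof, a superscript $\varepsilon$ refers to the choice $\varphi(v)=\varphi_1(v/\varepsilon)$. We have $\bar\Pi_i^\varepsilon=-\int\varphi\beta_i'=O(\varepsilon)$ and $\sum_i\bar\Pi_i^\varepsilon=0$. Moreover, $\bar\Pi_1^\varepsilon>0$, because

$$\beta_1'(v)=-\frac{(v-s_2)\mathcal R'(v)}{(u_2-u_1)(s_1-s_2)}<0.$$

By (19) and the density of $\theta_h$, it suffices to refute the hypothesis

$$\max_\theta\Pi_1^\varepsilon(\theta)\le C\varepsilon\quad\text{for all small }\varepsilon>0. \tag{23}$$

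*Step 1: a lower bound for $\Pi_1$.* With $\mu_1=-D\pi_1$ and $\mu_2=D\pi_3$, formula (16) gives

$$\nabla Y=\mu_1\nabla(\ell_2-\ell_1)+\mu_2\nabla(\ell_3-\ell_2).$$

Lemma 1(b) with $s=s_2$ and $s=s_1$ shows that $\mu_1,\mu_2\ge0$. Hence $Y_\xi\le(u_2-u_1)\mu_1$. Summation by parts turns (18) into $\Pi_1^\varepsilon=\sum P^\varepsilon\mu_1$, a sum of nonnegative terms over the cell centers of a row. Consequently,

$$P^\varepsilon Y_\xi\le(u_2-u_1)\max_\theta\Pi_1^\varepsilon(\theta)\quad\text{on }\mathbb R^2. \tag{24}$$

*Step 2: the sonic interface.* On a row of $Y$, a positive value never lies to the left of a negative one. This is true for the cell averages of (4). To see that it is preserved, let $y_j\le0$ for $j\le k$ and $y_j\ge0$ for $j>k$. After one step, only the signs at $k$ and $k+1$ can change. The CFL condition gives $\partial_2H\ge\frac12$ and $0\le\partial_1H,\partial_3H\le\frac12$, so the new values satisfy

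$$y_k^{\rm new}\le\tfrac12(y_k+y_{k+1})\le y_{k+1}^{\rm new}.$$

The property therefore persists, and it passes to the limit $Y$.

Choose $v_0>0$ with $[-4v_0,4v_0]\subset I$, fix a large $\tau_0$, and put $\xi_0=\inf\{\xi:Y(\tau_0,\xi)>0\}$. By (13) and the sign property,

$$|\xi_0|\le v_0\tau_0/2,\qquad Y(\tau,\xi)\in\mathcal R([-3v_0,3v_0])\quad\text{for }\tau\ge\tau_0,\ |\xi|\le2v_0\tau.$$

Let $\xi\in[\xi_0,\xi_0+1]$ be a point with $\eta=Y(\tau_0,\xi)>0$. Constants below are independent of $\xi$. Write $y_k(\tau)=Y(\tau,\xi+k-1)$ for $\tau\in\tau_0+\lambda\mathbb N_0$. Initially, $y_k\le0$ for $k\le0$ and $y_k\ge0$ for $k\ge1$. These signs persist, because $f^+(y_0)=f^-(y_1)=0$. Thus

$$y_k(\tau+\lambda)=y_k-\lambda\big(f(y_k)-f(\max(y_{k-1},0))\big),\qquad1\le k\le v_0\tau. \tag{25}$$

In particular, $0\le y_1\le\eta$ at all times.

*Step 3: a barrier.* We claim that, for a large constant $B$,

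$$f'(y_k(\tau))\le b_k/\tau,\qquad b_k=k+Bk^{3/4},\qquad1\le k\le v_0\tau. \tag{26}$$

This is clear if $b_k/\tau\ge3v_0$, which covers $\tau=\tau_0$. For $k\ge v_0\tau/2$ it follows from (13). In the induction step from $\tau$ to $\tau+\lambda$, we may therefore assume $k\le v_0\tau$ and $b_k/\tau\le4v_0$. Since (25) is monotone and $(f\circ\mathcal R)'(v)=v\mathcal R'(v)$, it suffices to check that

$$\int_{b_k/(\tau+\lambda)}^{b_k/\tau}\mathcal R'(v)\,dv\le\lambda\int_{b_{k-1}/\tau}^{b_k/\tau}v\,\mathcal R'(v)\,dv.$$

We have $b_{k-1}\ge(1-1/k)b_k$, so both intervals have length at most $C/k$, with $C$ independent of $B$. They share an endpoint, and $\log\mathcal R'$ is Lipschitz. The inequality thus follows from $e^{C/k}b_k\le\frac12(b_k^2-b_{k-1}^2)$. This holds for all $k\ge1$ if $B$ is large, since

$$\tfrac12(b_k^2-b_{k-1}^2)\ge\big(1+\tfrac34Bk^{-1/4}\big)\big(1-\tfrac1{2k}\big)b_k.$$

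*Step 4: a lower bound for $P^\varepsilon$.* The weights in (17) define a walk $K_\tau$ on the cell indices that runs forward in time. With $K_{\tau_0}=1$,

$$P^\varepsilon(\tau_0,\xi)=\lim_{\tau\to\infty}\mathbb E\,\varphi_1\Big(\frac{\xi+K_\tau-1}{\varepsilon\tau}\Big).$$

From a cell $1\le k\le v_0\tau$, this walk moves to the right with probability $\lambda f'(y_k)$ and otherwise stays. Let $\eta$ be small and let $\tau_1$ be the first time level above $1/\eta$. Since $y_1\le\eta$, we have $K_{\tau_1}=1$ with probability at least $c$.

Condition on this event. Let $V_\tau$ be the process $K_\tau/\tau$, stopped when it first exceeds $v_0$, and let $m_\tau=\mathbb EV_\tau$. By (26) and Jensen's inequality,

$$m_{\tau+\lambda}\le m_\tau+\lambda B\tau^{-5/4}m_\tau^{3/4},\qquad\text{hence}\qquad m_{\tau+\lambda}^{1/4}\le m_\tau^{1/4}+\tfrac14\lambda B\tau^{-5/4}.$$

As $m_{\tau_1}=1/\tau_1$, summation gives $m_\tau\le C_1\eta$ for all $\tau\ge\tau_1$. With conditional probability at least $\frac12$, therefore, $V_\tau\le2C_1\eta<v_0$, and in that case the process has not been stopped. It follows that

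$$P^\varepsilon(\tau_0,\xi)\ge c/2\qquad\text{for }\varepsilon=3C_1\eta.$$

*Step 5: conclusion.* The last bound, (23) and (24) give $Y_\xi(\tau_0,\xi)\le CY(\tau_0,\xi)$ at all points of a right neighborhood of $\xi_0$ where $Y(\tau_0,\xi)>0$. Since $Y(\tau_0,\xi_0)=0$, Gronwall's inequality shows that $Y(\tau_0,\cdot)\le0$ on this neighborhood. This contradicts the definition of $\xi_0$, so (23) is false. □

## 5. Example

Consider

$$f(y)=\tfrac14(y^2-26)^2-7y,\qquad(u_1,u_2,u_3)=(-5,5,3).$$

Here $f'(y)=y^3-26y-7$, and

$$f'(u_1)=-2\ >\ s_1=-7\ >\ f'(u_2)=-12\ >\ s_2=-43\ >\ f'(u_3)=-58.$$

On $(-5,5)$ the flux lies above its chord $\frac14-7y$, and on $[3,5]$ it is strictly convex. Hence Assumption 1(i) and (iii) hold.

The cubic $f'$ has one root in each of $(-5,-4)$, $(-4,3)$ and $(3,6)$. Since $f(-5)<f(3)$, the first root is the unique minimizer of $f$ on $[-5,3]$, and $f''>0$ there. Assumption 1(ii) thus holds on a small interval $I$ around $0$. Finally, $M_{f'}<59$, so $\lambda=1/120$ is admissible for EO.

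Take $(t_*,x_*)=(1,\sqrt2)$ and $\bar t=2$, so that

$$u(x)=\begin{cases}-5,&x<7+\sqrt2,\\ \ \ 5,&7+\sqrt2<x<43+\sqrt2,\\ \ \ 3,&x>43+\sqrt2.\end{cases}$$

The final state is smooth near $x=\sqrt2$. By Theorem 3, for every $M>1$ there is a smooth nonnegative weight $p^{\bar t}$, supported near this point, for which the upper limit of the $L^1$-norms of the discrete gradients is at least $M$ times the norm of the exact gradient. The discrete gradients have no weak limit on $(2+\sqrt2,\,58+\sqrt2)$, whatever end data satisfying (12) are used. By Proposition 3, they also fail to converge when $u$ is replaced by a sufficiently close mollification. The flux, the control and the end data are then all of class $C^\infty$.
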